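\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\half}{\tfrac12}

\title{Convexity of Composite Binary Losses:\\ A First-Order Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof, from the definition of properness, of Reid and
Williamson's characterisation of convex composite binary losses. Convexity
is equivalent to the monotonicity of two explicit functions of the weight
and the link. Their logarithmic derivatives give the differential form of
the characterisation, and their values at $\half$ give the bounds on the
weight function. The argument needs no second derivative of the composite
loss or the inverse link, no integration and no Gronwall lemma. The bounds
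were originally stated to be sufficient for convexity as well as necessary,
which is known to be incorrect; we give a counterexample and a version that
is an equivalence. An appendix removes all smoothness assumptions.
\end{abstract}

\section{Introduction}

A \emph{proper} loss scores estimates of a class probability in such a way
that the true probability is an optimal estimate. A \emph{link} moves the
estimate to a more convenient scale, and the loss expressed on that scale is
called \emph{composite}. Since one has to minimise it, one would like to know
when a composite loss is convex.

The main result of \citet{RW} answers this in terms of the link $\psi$ and
the weight function $w$ of the proper loss (both defined
below).\footnote{Statements and numbering refer to the arXiv version of
December 2009.} It comes in two forms. Their Theorem~24 says that a strictly
proper composite loss is convex if and only if
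\begin{equation}\label{eq:differential}
  -\frac1x\ \le\ \frac{w'(x)}{w(x)}-\frac{\psi''(x)}{\psi'(x)}
  \ \le\ \frac1{1-x},\qquad x\in(0,1).
\end{equation}
Their Theorem~29 normalises $w(\half)=1$ and replaces this by the bounds
\begin{equation}\label{eq:bounds}
  \frac{\psi'(x)}{x}\ \le\ 2\psi'(\half)\,w(x)\ \le\ \frac{\psi'(x)}{1-x}
  \qquad\text{for $x\ge\half$, reversed for $x\le\half$.}
\end{equation}
Theorem~29 is also stated as an equivalence, but \eqref{eq:bounds} is only
necessary, as noted by \citet{RWS} and \citet{KWZ}. We prove Theorem~24 in
full and the true direction of Theorem~29, and we refute and repair the
other direction.

The original proof, which is reproduced by \citet{Zellinger}, starts from a
second-derivative condition of \citet{BSS}. It takes this through a chain of
equivalent inequalities and eliminates $(\psi^{-1})''$ to reach
\eqref{eq:differential}. It then integrates on each side of $\half$ and
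exponentiates to reach \eqref{eq:bounds}. The shortest derivation we know of
is the binary case of \citet[equations (14)--(16) and \S4.2]{RWS}, also used
by \citet{KWZ}. Those papers treat more general problems, and they shorten
the algebra by working with the ratio $w/\psi'$. They still go through the
second derivative of the composite loss, and \citeauthor{RWS} still obtain
the bounds by integrating and exponentiating.

That integration merely undoes the second differentiation, so both can be
left out. We stop at first derivatives, where convexity is a monotonicity
statement, and read off \eqref{eq:differential} and \eqref{eq:bounds}
separately. The ingredients are not new. The formula for the first
derivatives is due to \citet{SAM}, and appears with a link as Theorem~10 of
\citet{RW}; we rederive it. Obtaining a convex loss by making a weighted
identification function monotone is an established idea in property
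elicitation \citep{SPWZ,FF}, and our criterion is a binary instance of it.
Our contribution is the short route it gives to the results above.

In \S\ref{sec:losses} we fix notation. In \S\ref{sec:convexity} we prove the
characterisation and draw some consequences, and in \S\ref{sec:conclusions}
we compare the proof with the earlier ones. Appendix~\ref{app:example}
contains the counterexample. Appendix~\ref{app:nonsmooth} treats
non-differentiable losses and the endpoints of the unit interval.

\section{Losses, Risks and Links}
\label{sec:losses}

A loss $\ell$ for class probability estimation consists of two \emph{partial
losses} $\ell_1,\ell_{-1}\colon(0,1)\to\RR$, one for each label. If the
positive label has probability $\eta$, the estimate $x$ has \emph{conditional
risk}
\[
  L(\eta,x):=\eta\ell_1(x)+(1-\eta)\ell_{-1}(x)=\ell_{-1}(x)-\eta W(x),
  \qquad W:=\ell_{-1}-\ell_1 .
\]
The loss is \emph{proper} if $L(\eta,\eta)\le L(\eta,x)$ for all $\eta$ and
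$x$, and \emph{strictly proper} if equality holds only for $x=\eta$.

A \emph{link} is a continuous, strictly increasing map
$\psi\colon(0,1)\to\RR$. The \emph{composite loss} $\ell^\psi$ has partial
losses $\lambda_y:=\ell_y\circ\psi^{-1}$, defined on the open interval
$\psi((0,1))$. It is \emph{convex} if $\lambda_1$ and $\lambda_{-1}$ both are.

Except in Appendix~\ref{app:nonsmooth}, we assume that $\ell_1$, $\ell_{-1}$
and $\psi$ are differentiable and that $\psi'>0$. These assumptions are
already present in Theorem~24 of \citet{RW}. The \emph{weight function} $w$
and its ratio to the slope of the link are
\[
  w:=W',\qquad \rho:=w/\psi'.
\]
Equation \eqref{eq:slopes} below, with the identity link, shows that this
agrees with the usual definition
$w(x)=\ell_{-1}'(x)/x=-\ell_1'(x)/(1-x)$.

\section{Convexity of Composite Losses}
\label{sec:convexity}

Parts (b) and (c) of the following theorem are the two results of
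\citet{RW}. The proof uses only the definitions above and elementary
calculus.

\begin{theorem}\label{thm:main}
Let $\ell$ be a proper loss and $\psi$ a link.
\begin{enumerate}
\item[(a)] $\ell^\psi$ is convex if and only if, on $(0,1)$,
\begin{equation}\label{eq:monotone}
  x\rho(x)\ \text{is non-decreasing}\quad\text{and}\quad
  (1-x)\rho(x)\ \text{is non-increasing}.
\end{equation}
\item[(b)] If $w>0$ and $w'$ and $\psi''$ exist, then $\ell^\psi$ is convex
if and only if \eqref{eq:differential} holds.
\item[(c)] If $w(\half)=1$ and $\ell^\psi$ is convex, then \eqref{eq:bounds}
holds.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Fix $x$. By properness, the function
$\lambda_{-1}-x(\lambda_{-1}-\lambda_1)$ is minimised at $\psi(x)$, so its
derivative vanishes there. At that point
$\lambda_{-1}-\lambda_1=W\circ\psi^{-1}$ has derivative $\rho(x)$. Hence
\begin{equation}\label{eq:slopes}
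  \lambda_{-1}'(\psi(x))=x\rho(x),\qquad
  \lambda_1'(\psi(x))=-(1-x)\rho(x).
\end{equation}
A differentiable function is convex exactly when its derivative is
non-decreasing. Since $\psi$ is increasing, this gives \eqref{eq:monotone}.

(b) The two functions in \eqref{eq:monotone} are positive, with logarithmic
derivatives
\[
  \frac{w'(x)}{w(x)}-\frac{\psi''(x)}{\psi'(x)}+\frac1x
  \qquad\text{and}\qquad
  \frac{w'(x)}{w(x)}-\frac{\psi''(x)}{\psi'(x)}-\frac1{1-x}.
\]
So \eqref{eq:monotone} holds exactly when the first is everywhere
non-negative and the second everywhere non-positive, which is
\eqref{eq:differential}.

(c) Both functions in \eqref{eq:monotone} equal $1/(2\psi'(\half))$ at
$\half$. Thus
\[
  (1-x)\rho(x)\ \le\ \frac{1}{2\psi'(\half)}\ \le\ x\rho(x)
\]
for $x\ge\half$, and the reverse holds for $x\le\half$. As $\rho=w/\psi'$,
this is \eqref{eq:bounds}.
\end{proof}

The proof also shows why (c) has no converse: \eqref{eq:bounds} compares each
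point with $\half$ only, whereas monotonicity compares all pairs of points.
Writing out (a) gives the corrected form of Theorem~29. The loss $\ell^\psi$
is convex \emph{if and only if}
\begin{equation}\label{eq:two-point}
  \frac{x}{z}\,\rho(x)\ \le\ \rho(z)\ \le\ \frac{1-x}{1-z}\,\rho(x)
  \qquad\text{for all } 0<x<z<1 .
\end{equation}
The bounds \eqref{eq:bounds} are the cases $x=\half$ and $z=\half$.

\subsection{Convexity and Strict Properness}

\citet[Corollary~30]{RW} use a Gronwall lemma to deduce strict properness
from convexity. This too can be read off from \eqref{eq:two-point}, provided
constant losses are set aside.

\begin{corollary}\label{cor:strict}
If $\ell$ is proper and $\ell^\psi$ is convex, then either both partial
losses are constant on $(0,1)$, or $w>0$ everywhere and $\ell$ is strictly
proper.
\end{corollary}

\begin{proof}
Since $x/z<(1-x)/(1-z)$, the outer terms of \eqref{eq:two-point} force
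$\rho\ge0$. The same display then shows that $\rho(x)=0$ if and only if
$\rho(z)=0$. So $w$ is either identically zero or everywhere positive. In the
first case the partial losses are constant by \eqref{eq:slopes}. In the
second, $\frac{\partial}{\partial x}L(\eta,x)=(x-\eta)w(x)$ vanishes only at
$x=\eta$, which is therefore the only minimiser.
\end{proof}

Theorem~24 of \citet{RW} assumes strict properness and takes it to imply
$w>0$. A strictly proper loss can in fact have a weight with zeros, at which
\eqref{eq:differential} is undefined. By Corollary~\ref{cor:strict} the
composite loss is then not convex, so nothing is lost by assuming $w>0$ in
Theorem~\ref{thm:main}(b).

\subsection{Canonical Links and the ``Minimal'' Loss}

The \emph{canonical link} of \citet{BSS} has $\psi'=w$. Then $\rho=1$, the
functions in \eqref{eq:monotone} are $x$ and $1-x$, and we recover their
result that the composite loss is convex.

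\citet[\S7.2]{RW} propose a surrogate with the identity link and weight
\[
  w(x)=\frac12\min\left(\frac1x,\frac1{1-x}\right).
\]
This weight has a corner at $\half$, so \eqref{eq:differential} does not
apply as it stands, and \eqref{eq:bounds} cannot certify convexity.
Theorem~\ref{thm:main}(a) does so directly: $2xw(x)=\min(1,\frac{x}{1-x})$ is
non-decreasing and $2(1-x)w(x)=\min(\frac{1-x}{x},1)$ is non-increasing.

\section{Conclusions}
\label{sec:conclusions}

The differential criterion, the bounds on the weight and the strict
properness of non-constant convex losses all follow immediately from
\eqref{eq:monotone}. For the differential criterion alone the saving over
\citet{RWS} is modest: we avoid a second differentiation through the inverse
link. For the other two results the intermediate steps disappear altogether.
Second derivatives, integration, exponentiation and the Gronwall lemma are
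replaced by comparing a monotone function at two points. As a result these
proofs no longer need $w'$ or $\psi''$, neither of which appears in the
statements being proved.

\appendix

\section{Example Showing That the Bounds Do Not Imply Convexity}
\label{app:example}

Take the identity link, write $t=2x-1$, and let
\[
  w(x)=1+t^2-t^4,\qquad
  \ell_{-1}(x)=\int_0^x c\,w(c)\,dc,\qquad
  \ell_1(x)=\int_x^1(1-c)\,w(c)\,dc .
\]
This loss has weight $w>0$ with $w(\half)=1$. It is strictly proper because
$\frac{\partial}{\partial x}L(\eta,x)=(x-\eta)w(x)$. The bounds
\eqref{eq:bounds} read
\[
  \frac1{1+|t|}\ \le\ w(x)\ \le\ \frac1{1-|t|},
\]
and they hold because $1\le w(x)\le1+|t|$. However, $xw(x)$ equals $1.10736$
at $x=0.9$ and tends to $1$ as $x\to1$. Thus \eqref{eq:monotone} fails and
the loss is not convex.

\section{Non-differentiable Losses and Endpoints}
\label{app:nonsmooth}

We now drop the smoothness assumptions of \S\ref{sec:losses}. In place of the
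vanishing derivative we use a standard pair of inequalities for proper
losses; compare \citet{Savage} and \citet{Schervish}. For $x<z$ write
$\Delta f:=f(z)-f(x)$. The inequalities $L(x,x)\le L(x,z)$ and
$L(z,z)\le L(z,x)$ say that
\[
  x\,\Delta W\ \le\ \Delta\ell_{-1}\ \le\ z\,\Delta W .
\]
Hence $\Delta W\ge0$, and for some $\xi\in[x,z]$,
\begin{equation}\label{eq:increments}
  \Delta\ell_{-1}=\xi\,\Delta W,\qquad \Delta\ell_1=-(1-\xi)\,\Delta W .
\end{equation}

\begin{theorem}\label{thm:nonsmooth}
Let $\ell$ be any proper loss and $\psi$ any link. Then $\ell^\psi$ is convex
if and only if
\[
  \rho(x):=\lim_{z\to x}\frac{W(z)-W(x)}{\psi(z)-\psi(x)}
\]
exists and is finite for every $x\in(0,1)$, and \eqref{eq:monotone} holds. In
that case $\lambda_1$ and $\lambda_{-1}$ are differentiable.
\end{theorem}

For margin losses, the conflict between corners and probability estimation
was studied by \citet{BT}.

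\begin{proof}
Divide \eqref{eq:increments} by $\Delta\psi$ and let either end of the
interval tend to the other. This shows that $\lambda_{-1}$ has a finite left
or right derivative at $\psi(x)$ exactly when the corresponding one-sided
limit $\rho_-(x)$ or $\rho_+(x)$ exists and is finite. The one-sided
derivatives of $\lambda_{-1}$ and $\lambda_1$ are then $x\rho_\pm(x)$ and
$-(1-x)\rho_\pm(x)$.

If $\rho$ exists and is finite everywhere, we thus have \eqref{eq:slopes},
and convexity is equivalent to \eqref{eq:monotone} as before. It remains to
show that convexity forces $\rho$ to exist. A convex function on an open
interval has finite one-sided derivatives, with the left at most the right.
For $\lambda_{-1}$ this gives $\rho_-\le\rho_+$, and for $\lambda_1$ it gives
$\rho_+\le\rho_-$.
\end{proof}

In particular, if $\psi$ is differentiable and $\ell^\psi$ is convex, then
$\ell_y=\lambda_y\circ\psi$ is differentiable. So the differentiability of
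the loss need not be assumed in Theorem~\ref{thm:main}(c) or
Corollary~\ref{cor:strict}.

Finally, working on the open interval costs nothing. Suppose that $\ell$ is
finite and proper on $[0,1]$ and that $\psi$ extends continuously to $0$.
Then \eqref{eq:increments} also holds with $x=0$. As $z\searrow0$, $\Delta W$
stays bounded because $W$ is non-decreasing, so $\Delta\ell_{-1}\to0$, while
$\Delta\ell_1\le0$. Thus $\ell_y(0)\ge\limsup_{z\searrow0}\ell_y(z)$ for both
labels. A convex function on an open interval remains convex when it is given
an endpoint value at least as large as its limit there. The endpoint $1$ is
symmetric, so including either endpoint does not affect whether $\ell^\psi$
is convex.

\end{document}
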